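\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The triangular distribution is least favorable\\ for testing convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, among the convex probability mass functions with a given finite support, the triangular one is the unique asymptotically least favorable distribution for the likelihood ratio test of convexity. The test can thus be calibrated with critical values that depend only on the largest observation. We also prove that, for every sample size and every minimum distance statistic based on the probability integral transform, the triangular density is least favorable among the convex densities on the half-line that vanish beyond a given point. This yields tests of exact size for both continuous and discrete data.
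\end{abstract}

\section{The testing problem}\label{sec: pb}

Convexity of a probability mass function (pmf) on $\NN$ is the assumption under which \cite{DHKR15} estimate a number of species, using the least-squares estimator of \cite{DHKR13}. To check this assumption, \cite{BDK} calibrate the least-squares distance to convexity in two ways. The first requires a tuning sequence. The second treats all the convexity constraints as active, as they are for a triangular pmf, and simulates a Gaussian vector with estimated covariance. The tests of convexity and $k$-monotonicity of \cite{GH} and \cite{BD} also rely on limiting distributions that are estimated from the data.

\cite{BDK} call the triangular pmf least favorable because their second test attains its level there. Since the covariance is estimated, their argument compares two cones under the same distribution. It does not compare the laws of a statistic under different convex pmf's. For monotonicity, comparisons of the latter kind are classical. The uniform distribution is asymptotically least favorable for the multinomial likelihood ratio test \citep{Robertson}, and it is also least favorable for distances to the least concave majorant \citep{CT,KL,Beare}. This is why monotonicity can be tested with tabulated critical values. We establish the corresponding results for convexity.

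Let $X_1,\dots,X_n$ be i.i.d. with pmf $p_0$ on $\NN$, let $p_n$ be the empirical pmf and let $S_n=\max_iX_i$. For a sequence $p$, write $\Delta p(k)=p(k+1)-2p(k)+p(k-1)$. Let $\mathcal C$ be the set of pmf's with $\Delta p(k)\ge0$ for all $k\ge1$. These are nonincreasing, and the points where $\Delta p(k)>0$ are called knots. The likelihood ratio statistic for $H_0:p_0\in\mathcal C$ against $H_1:p_0\notin\mathcal C$ is
$$
\Lambda_n=2n\inf_{q\in\mathcal C}\sum_{i\in\NN}p_n(i)\log\frac{p_n(i)}{q(i)}.
$$
For $p\in\mathcal C$ with support $\{0,\dots,S\}$, $S\ge1$, let $J(p)$ be the set of $k\in\{1,\dots,S\}$ with $\Delta p(k)=0$. This is the whole of $\{1,\dots,S\}$ only for the triangular pmf
$$
\cT_{S+1}(i)=\frac{2(S+1-i)_+}{(S+1)(S+2)}.
$$
With $e_0,\dots,e_{S+1}$ the canonical basis of $\RR^{S+2}$, set
$$
v_k(p)=\sqrt{p(k-1)}\,e_{k-1}-2\sqrt{p(k)}\,e_k+\sqrt{p(k+1)}\,e_{k+1},\qquad k=1,\dots,S,
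$$
and let $V(p)$ be the convex cone generated by the $v_k(p)$, $k\in J(p)$. For a closed convex cone $V$, denote by $\Pi_V$ the Euclidean projection onto $V$ and put $\bar\chi^2(V)=\|\Pi_VZ\|^2$, with $Z$ a standard Gaussian vector. The limit of $\Lambda_n$ has the form familiar from \cite{Chernoff} and \cite{Shapiro}.

\begin{theorem}\label{theo: limit}
If $p_0\in\mathcal C$ has support $\{0,\dots,S\}$, then $\Lambda_n\stackrel{d}{\longrightarrow}\bar\chi^2(V(p_0))$ as $n\to\infty$.
\end{theorem}

The problem is to maximize the tail of this law over $p_0$. When the Fisher information depends on the parameter, the maximum need not occur where all constraints are active \citep{Wolak}. For monotonicity this causes no difficulty: the pmf is constant along each run of active constraints, so every limiting cone is a face of the cone of the uniform pmf. In contrast, $V(p)$ is in general not a face of $V(\cT_{S+1})$. A knot removes one generator, but it widens the angles between consecutive generators on its left.

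The answer also depends on the statistic. Consider $T_n=\sqrt n\inf_{q\in\mathcal C}\|p_n-q\|$, used by \cite{BDK}. Under $H_0$ we have $T_n^2\le n\|p_n-p_0\|^2$, whose weak limit has mean at most $1$ and variance at most $2\sum_ip_0(i)^2$. Hence, under $\cT_{S+1}$, $\limsup_nP(T_n>2)$ tends to zero as $S\to\infty$. On the other hand, $T_n\ge-\sqrt{n/6}\,\Delta p_n(1)$. Under $p_0=(\cT_2+\cT_{S+1})/2$, this lower bound is asymptotically centered Gaussian with variance $p_0(1)\ge1/6$, whatever $S$. So for large $S$ the triangular pmf does \emph{not} make the limit of $T_n$ stochastically largest.

Section \ref{sec: lrt} solves the problem for $\Lambda_n$ and every $S$. Section \ref{sec: exact} gives a finite-sample result, obtained by a different argument, which also covers infinite supports.

\section{Calibrating the likelihood ratio test}\label{sec: lrt}

Write $\bar\chi^2_S=\bar\chi^2(V(\cT_{S+1}))$. Our main result is that every limiting cone fits inside the triangular one after an orthogonal transformation.

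\begin{theorem}\label{theo: main}
Let $S\ge1$ and let $p\in\mathcal C$ have support $\{0,\dots,S\}$. There is an orthogonal transformation $O$ of $\RR^{S+2}$ such that
$$
O\,V(p)\subset V(\cT_{S+1}).
$$
Consequently, for every $t>0$,
$$
P\big(\bar\chi^2(V(p))>t\big)\le P\big(\bar\chi^2_S>t\big),
$$
and the inequality is strict unless $p=\cT_{S+1}$.
\end{theorem}

Let $t_\alpha(S)$ be the $(1-\alpha)$-quantile of $\bar\chi^2_S$, with $t_\alpha(0)=0$. We reject $H_0$ if $\Lambda_n>t_\alpha(S_n)$. This involves no tuning parameter and no estimation of knots or covariances. Below, $P_p$ denotes probability when $p_0=p$.

\begin{theorem}\label{theo: test}
Let $\alpha\in(0,1/2)$ and $S\ge1$.
\begin{enumerate}
\item[(i)] If $p_0\in\mathcal C$ has support $\{0,\dots,S\}$, then $\lim_nP(\Lambda_n>t_\alpha(S_n))\le\alpha$, with equality if and only if $p_0=\cT_{S+1}$.
\item[(ii)] Let $\lambda_n\to\infty$, and let $\mathcal C_{S,n}$ be the set of $p\in\mathcal C$ with support $\{0,\dots,S\}$ and $np(S)\ge\lambda_n$. Then
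$$
\limsup_{n\to\infty}\ \sup_{p\in\mathcal C_{S,n}}P_p\big(\Lambda_n>t_\alpha(S_n)\big)\le\alpha.
$$
\item[(iii)] If $p_0\notin\mathcal C$ has a finite mean, then $P(\Lambda_n>t_\alpha(S_n))\to1$.
\end{enumerate}
\end{theorem}

Part (ii) allows arbitrarily small changes of slope, which is where \cite{BDK} found the calibration based on estimated knots to be fragile. It does not cover cells with bounded expected counts or supports that grow with $n$. The tests of the next section are valid in those situations as well.

\section{Calibrating in finite samples}\label{sec: exact}

We start with continuous data. For $b\in(0,\infty]$, let $\cF_b$ be the set of survival functions $F(x)=\int_x^\infty f$, where $f$ is a probability density on $(0,\infty)$ that is convex on $(0,\infty)$ and vanishes on $(b,\infty)$. Let $\Psi_n:[0,1]^n\to[0,\infty]$ be any continuous function, to be thought of as a measure of departure from uniformity, and set
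$$
D_b(Y_1,\dots,Y_n)=\inf_{G\in\cF_b}\Psi_n\big(G(Y_1),\dots,G(Y_n)\big).
$$
This function is upper semicontinuous, hence measurable. Examples are the Kolmogorov, Cram\'er--von Mises and Anderson--Darling distances to $\cF_b$, and the maximum spacing statistic.

\begin{theorem}\label{theo: density}
Let $n\ge1$ and $b\in(0,\infty]$, and let $Y_1,\dots,Y_n$ be i.i.d. with survival function $F\in\cF_b$. Then the variables $Y_i^*=1-\sqrt{F(Y_i)}$ are i.i.d. with the triangular density $2(1-x)$ on $(0,1)$, and almost surely
$$
D_b(Y_1,\dots,Y_n)\le D_1(Y_1^*,\dots,Y_n^*).
$$
Equality holds if $b<\infty$ and $F(x)=(1-x/b)_+^2$.
\end{theorem}

Coupling through a monotone transformation is a classical device for monotone hazard rates and densities \citep{TS,CT}, where it rests on the stability of convex or concave increasing functions under composition. The new ingredient for convex densities is Lemma \ref{lem: compo} below.

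The law of $D_n^*=D_1(Y_1^*,\dots,Y_n^*)$ depends neither on $F$ nor on $b$. For $\alpha\in(0,1)$, let $d_{\alpha,n}$ be its $(1-\alpha)$-quantile. Let $\phi_n(d)$ equal $1$ for $d>d_{\alpha,n}$ and $0$ for $d<d_{\alpha,n}$, with $\phi_n(d_{\alpha,n})\in[0,1]$ chosen so that $E\phi_n(D_n^*)=\alpha$. Rejecting with probability $\phi_n(D_b)$ gives a test of $\cF_b$ of level $\alpha$, whose size is exactly $\alpha$ if $b<\infty$.

We now return to discrete data. Let $\bar S\in\NN\cup\{\infty\}$ be a known upper bound for the support of $p_0$. Draw $U_i,U_i'$ i.i.d. uniform on $(0,1)$, independently of the sample, and let $Y_1,\dots,Y_M$ be the positive values among the $X_i+U_i-U_i'$. We reject $H_0$ with probability $\phi_M(D_{\bar S+1}(Y_1,\dots,Y_M))$, or with probability $\alpha$ if $M=0$.

\begin{theorem}\label{theo: exact}
For every $n\ge1$, every $\bar S\le\infty$ and every $p_0\in\mathcal C$ that vanishes beyond $\bar S$, this test rejects with probability at most $\alpha$. The probability is exactly $\alpha$ if $\bar S<\infty$ and $p_0=\cT_{\bar S+1}$.

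If the Kolmogorov distance is used, then for every pmf $p_0$ and every $\beta\in(0,1)$, the conditional probability of rejection given $M\ge1$ is at least $1-\beta$ as soon as
$$
\min_{k\ge1}\Delta p_0(k)<-24\,\frac{\sqrt{\log(2/\alpha)}+\sqrt{\log(2/\beta)}}{\sqrt{2M}}.
$$
\end{theorem}

With $\bar S=\infty$ the test is valid for all convex pmf's, but we do not claim that the level is attained. If the support is $\{0,\dots,S\}$ with $S$ unknown, one can also use $S_n$ in place of $\bar S$. The rejection probability then differs from that obtained with $\bar S=S$ by at most $(1-p_0(S))^n$.

\section{Critical values}

The variable $\bar\chi^2_S$ has the law of $\max\{2H^TW-H^T\Gamma_SH:H\in[0,\infty)^S\}$, where $W\sim\mathcal N(0,\Gamma_S)$ and $\Gamma_S$ is the symmetric five-diagonal $S\times S$ matrix with
$$
\Gamma_S(x,x)=6x,\qquad\Gamma_S(x,x+1)=-2(2x+1),\qquad\Gamma_S(x,x+2)=x+1.
$$
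It can therefore be tabulated once and for all. Its law is a mixture $\sum_{j=0}^S\omega_j\chi^2_j$, where $\omega_0$ and $\omega_S$ are the Gaussian orthant probabilities for $\Gamma_S$ and $\Gamma_S^{-1}$, and the weights of even index add up to $1/2$ \citep{Shapiro}. For $S\le3$ this gives closed formulas, from which Table \ref{tab} is computed.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cccc|c|c|}
\hline
$S$&$\omega_0$&$\omega_1$&$\omega_2$&$\omega_3$&$t_{0.05}(S)$&$95\%$ quantile of $\chi^2_S$\\
\hline
1&1/2&1/2&&&2.71&3.84\\
2&1/8&1/2&3/8&&4.73&5.99\\
3&0.018&0.182&0.482&0.318&6.46&7.81\\
\hline
\end{tabular}
\caption{Weights of the least favorable law and critical values for $\Lambda_n$.}\label{tab}
\end{table}

\section{Proofs}

For $L\ge2$ and nonnegative $w_0,\dots,w_L$, let $\Gamma(w_0,\dots,w_L)$ be the Gram matrix of
\begin{equation}\label{eq: v}
v_j=\sqrt{w_{j-1}}\,e_{j-1}-2\sqrt{w_j}\,e_j+\sqrt{w_{j+1}}\,e_{j+1},\qquad j=1,\dots,L-1.
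\end{equation}
It is five-diagonal, with
\begin{equation}\label{eq: gram}
\begin{gathered}
\|v_j\|^2=w_{j-1}+4w_j+w_{j+1},\\
\langle v_j,v_{j+1}\rangle=-2(w_j+w_{j+1}),\qquad\langle v_j,v_{j+2}\rangle=w_{j+1}.
\end{gathered}
\end{equation}
Note that $w_0$ enters only the first diagonal entry.

Put $N=S+1$ and $\sigma(x)=\sqrt{(x-1)x(x+1)}$, so that $\sigma(0)=\sigma(1)=0$. For integers $a\ge1$ and $x\ge2$, let $\gamma_a(x)=(x-a)_+/\sigma(x)$. We view $\gamma_a$ as a vector of $E=\mathrm{span}(e_2,\dots,e_N)$ and define
$$
\cD=\{u\in E:\ \langle u,\gamma_a\rangle\ge0\text{ for }a=1,\dots,N-1\}.
$$
Lemma \ref{lem: model} shows that $\cD$ is an isometric copy of $V(\cT_{S+1})$. Lemmas \ref{lem: convex} and \ref{lem: block} place the generators attached to one linear piece of $p$ inside $\cD$. Lemma \ref{lem: link} restores the inner products between adjacent pieces.

\subsection{Preparatory lemmas}

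\begin{lemma}\label{lem: model}
The cone $\cD$ is generated by the vectors
$$
\tau_x=\frac1x\big(\sigma(x-1)e_{x-1}-2\sigma(x)e_x+\sigma(x+1)e_{x+1}\big),\qquad x=1,\dots,N-1,
$$
whose Gram matrix is $\Gamma(0,1,\dots,N)$.
\end{lemma}

\noindent\textbf{Proof:} The Gram matrix is obtained from the identities
\begin{gather*}
\sigma^2(x-1)+4\sigma^2(x)+\sigma^2(x+1)=6x^3,\\
\sigma^2(x)+\sigma^2(x+1)=x(x+1)(2x+1),\qquad\sigma^2(x+1)=x(x+1)(x+2).
\end{gather*}
Next, $x\langle\tau_x,\gamma_a\rangle$ is the second difference of $(\cdot-a)_+$ at $x$, which is $\ind\{x=a\}$. Thus the $\tau_x$ form a basis of $E$, in which $u$ has coordinates $x\langle u,\gamma_x\rangle$.\hfill$\Box$

\medskip
In the next two lemmas, $m\ge1$ is an integer and $\theta\in[0,m]$. For $j\ge0$ we set $x_j=m+j$, $y_j=\theta+j$ and
$$
R_j=\frac{y_j(y_j+1)}2+\frac18\,\ind\{\theta<1/2\}.
$$
Then $R_0>0$ and $R_j-R_{j-1}=y_j$. For $j\ge1$, define $\nu_j>0$ by
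$$
\nu_j^2=\frac{y_j}{R_{j-1}R_j}=\frac1{R_{j-1}}-\frac1{R_j}.
$$

\begin{lemma}\label{lem: convex}
For every integer $a\ge1$, the sequence $\varphi_j=\gamma_a(x_j)/\nu_j$, $j\ge1$, is nonnegative, nondecreasing and convex.
\end{lemma}

\noindent\textbf{Proof:} We use the following product rule. Let $d_j=d_0+j$ with $d_1>0$, and let $(\psi_j)_{j\ge1}$ and $(r_j)_{j\ge1}$ be nonnegative sequences.
\begin{quote}
If $\psi$ and $dr$ are convex, and $\psi/d$ and $r$ are nondecreasing, then $\psi r$ is nondecreasing and convex.
\end{quote}
Monotonicity is clear. For convexity, fix $j\ge2$ and write $\psi=cd+\eta$ with $c=\psi_{j-1}/d_{j-1}\ge0$. Then $\eta$ is convex and $\eta_{j-1}=0\le\eta_j$, so $\eta_{j+1}\ge2\eta_j$. Hence $\Delta(\psi r)_j=c\,\Delta(dr)_j+\eta_{j+1}r_{j+1}-2\eta_jr_j\ge0$.

\medskip
\emph{The case $\theta\ge1/2$.} Here $2\varphi_j=(x_j-a)_+\,r_j$ with $r_j=\sigma(y_j)/\sigma(x_j)$. We apply the rule with $\psi_j=(x_j-a)_+$ and $d_j=x_j-1$. The sequence $\psi$ is convex, and $\psi/d$ is nondecreasing since $a\ge1$. The sequence $r$ is nondecreasing because $r_j^2=\prod_{i=-1}^1(y_j+i)/(x_j+i)$ and $\theta\le m$. It remains to prove that $dr$ is convex.

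Fix $j\ge2$ and put $x=x_j$. Then $x\ge3$ is an integer and $y_j\in[5/2,x]$. We have $\Delta(dr)_j/r_j=\Theta(y_j)-2(x-1)$, where
$$
\Theta(y)=x\sqrt{\frac{x-1}{x+2}}\sqrt{\frac{y+2}{y-1}}+\sqrt{(x-2)(x+1)}\sqrt{\frac{y-2}{y+1}}.
$$
Since $\Theta(x)=2(x-1)$, it suffices to show that $\Theta'\le0$ on $[5/2,x]$. Differentiation shows that $\Theta'(y)\le0$ is equivalent to $A(y)\le B(x)$, with
$$
A(y)=\frac{(y+2)(y-1)^3}{(y-2)(y+1)^3},\qquad B(x)=\frac{x^2(x-1)}{(x-2)(x+1)(x+2)}.
$$
If $5/2\le y\le4$, then $A(y)\le3/4\le B(x)$. Indeed,
\begin{align*}
3(y-2)(y+1)^3-4(y+2)(y-1)^3&=y\,[\,y^2(7-y)+3y-35\,]+2,\\
4x^2(x-1)-3(x-2)(x+1)(x+2)&=x(x-3)(x-4)+12>0,
\end{align*}
and the expression in square brackets is increasing on $[5/2,4]$ and equals $5/8$ at $5/2$. If $4\le y\le x$, then $A(y)\le y/(y+2)\le x/(x+2)\le B(x)$, because
$$
y(y-2)(y+1)^3-(y+2)^2(y-1)^3=2y(y^2-2y-5)+4>0
$$
and $x(x-1)\ge(x-2)(x+1)$.

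\medskip
\emph{The case $\theta<1/2$.} Now $R_j=(y_j+1/2)^2/2$, so that $2\varphi_j=\psi_jr_j$ with
$$
\psi_j=(x_j-a)_+\frac{\sigma(y_j+1/2)}{\sigma(x_j)},\qquad r_j=\sqrt{\frac{y_j-1/2}{y_j}\cdot\frac{y_j+1/2}{y_j+3/2}}.
$$
We apply the rule with $d_j=y_j$. The first case, used with $\theta+1/2\in[1/2,m]$, shows that $\psi$ is convex. The sequence $r$ is increasing. Moreover,
$$
\frac{\psi_j^2}{y_j^2}=\Big(\frac{(x_j-a)_+}{x_j-1}\Big)^2\cdot\frac{x_j-1}{x_j}\cdot\frac{y_j+3/2}{x_j+1}\cdot\Big(1-\frac1{4y_j^2}\Big)
$$
is a product of nonnegative nondecreasing factors, since $y_j+3/2\le x_j+1$. Finally, $y_jr_j=\sqrt{Q(y_j)}$ with
$$
Q(y)=\frac{y^3-y/4}{y+3/2}=y^2-\frac32y+2-\frac3{y+3/2}.
$$
The exact values $Q(1)=0.3$, $Q'(1)=0.98$ and $Q''(1)=1.616$ give $2QQ''-Q'^2=0.0092$ at $y=1$. The derivative of $2QQ''-Q'^2$ is $2QQ'''$, which is positive on $[1,\infty)$. Hence $\sqrt Q$ is convex on $[1,\infty)$, and $dr$ is convex.\hfill$\Box$

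\begin{lemma}\label{lem: block}
Let $L\ge2$ with $m+L\le N$, and let $\varepsilon\ge0$. There are vectors $u_1,\dots,u_{L-1}$ in $\cD\cap\mathrm{span}(e_{m+1},\dots,e_{m+L})$ with Gram matrix $\Gamma(\varepsilon,y_1,\dots,y_L)$.
\end{lemma}

\noindent\textbf{Proof:} We first treat the Gram matrix for $\varepsilon_0=\theta^2/R_0$ by a Helmert transformation, and then correct the first vector.

In $\RR^{L+1}$, let $g_j=\sqrt{R_0}\,e_0+\sum_{i=1}^j\sqrt{y_i}\,e_i$, so that $\|g_j\|^2=R_j$. The vectors
$$
h_i=\nu_i\Big(\frac{R_{i-1}}{\sqrt{y_i}}\,e_i-g_{i-1}\Big),\qquad i=1,\dots,L,
$$
have norm one, and $h_i$ is orthogonal to $g_j$ for $j\ge i$. They therefore form an orthonormal basis of $g_L^\perp$. Let $v_j$ be given by \eqref{eq: v} with weights $(\varepsilon_0,y_1,\dots,y_L)$. Since $\sqrt{\varepsilon_0R_0}=y_0$, we have $\langle v_j,g_L\rangle=\Delta y_j=0$. It follows that the vectors
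$$
u_j^\circ=\sum_{i=1}^L\langle v_j,h_i\rangle\,e_{m+i},\qquad j=1,\dots,L-1,
$$
have Gram matrix $\Gamma(\varepsilon_0,y_1,\dots,y_L)$.

Now $\langle v_j,h_i\rangle/\nu_i$ is the second difference at $j$ of $(-y_0,\dots,-y_{i-1},R_{i-1},0,\dots,0)$. It equals $R_{j+1}$ for $i=j+1$, $-y_{j-1}-2R_{j-1}$ for $i=j$, $R_{j-2}$ for $i=j-1\ge1$, and zero otherwise. Also,
$$
\nu_j^2(y_{j-1}+2R_{j-1})=\frac{y_{j-1}}{R_{j-1}}+\frac{y_{j+1}}{R_j}.
$$
Therefore, if $z\in E$ has coordinates $z(m+i)=\nu_i\varphi_i$ for $i=1,\dots,L$, and if we put $\varphi_0=0$, then
\begin{equation}\label{eq: key}
\langle u_j^\circ,z\rangle=\frac{y_{j+1}}{R_j}(\varphi_{j+1}-\varphi_j)-\frac{y_{j-1}}{R_{j-1}}(\varphi_j-\varphi_{j-1}).
\end{equation}
The sequence $y_jy_{j+1}/R_j$ is nondecreasing, so $y_{j+1}/R_j\ge y_{j-1}/R_{j-1}$. Taking $z=\gamma_a$ and using Lemma \ref{lem: convex}, we obtain $u_j^\circ\in\cD$ for $j\ge2$. We set $u_j=u_j^\circ$ for these $j$.

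Let $\nu=\sum_{i=1}^L\nu_ie_{m+i}$. Then $\|\nu\|^2=1/R_0-1/R_L<1/R_0$. By \eqref{eq: key}, $\nu$ is orthogonal to $u_j$ for $j\ge2$, and $\langle u_1^\circ,\nu\rangle=-\theta/R_0$. With $\kappa_0=\theta/(R_0\|\nu\|^2)$ we thus have
$$
\|u_1^\circ+\kappa_0\nu\|^2=\|u_1^\circ\|^2-\frac{\theta^2}{R_0^2\|\nu\|^2}\le\|u_1^\circ\|^2-\varepsilon_0.
$$
By continuity, there is $\kappa\ge\kappa_0$ such that $u_1=u_1^\circ+\kappa\nu$ has squared norm $\|u_1^\circ\|^2-\varepsilon_0+\varepsilon$. The family $u_1,\dots,u_{L-1}$ then has the required Gram matrix. Finally, let $\varphi$ be the sequence of Lemma \ref{lem: convex}. As it is nonnegative and nondecreasing, \eqref{eq: key} gives
$$
\langle u_1,\gamma_a\rangle\ge-\frac\theta{R_0}\varphi_1+\kappa\sum_{i=1}^L\nu_i^2\varphi_i\ge\Big(\kappa\|\nu\|^2-\frac\theta{R_0}\Big)\varphi_1\ge0.
$$
Hence $u_1\in\cD$.\hfill$\Box$

\begin{lemma}\label{lem: link}
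Let $L\ge2$, $w_0\ge0$ and $w_1,\dots,w_L>0$. If $u_1,\dots,u_{L-1}$ have Gram matrix $\Gamma(w_0,\dots,w_L)$, then some linear combination $\rho$ of these vectors, with nonnegative coefficients, satisfies $\|\rho\|\le1$ and $\langle\rho,u_j\rangle=\sqrt{w_L}\,\ind\{j=L-1\}$ for all $j$.
\end{lemma}

\noindent\textbf{Proof:} The statement depends only on the Gram matrix, so we may take $u_j=v_j$ as in \eqref{eq: v}. Let $\rho=\sum_jH_jv_j$ be the orthogonal projection of $e_L$ onto their span. It has the required norm and inner products, and we have to show that $H\ge0$.

Extend $H$ by zero outside $\{1,\dots,L-1\}$, so that $\rho(j)=\sqrt{w_j}\,\Delta H_j$ for $j=0,\dots,L$. Since $\rho\ne0$, we have $\sqrt{w_L}H_{L-1}=\rho(L)=\|\rho\|^2>0$. The vector $\rho-e_L$ is orthogonal to all $v_j$, which means that $\ell_j=\sqrt{w_j}\,(\rho-e_L)(j)$ is affine on $\{0,\dots,L\}$. For $j<L$ we have $\ell_j=w_j\Delta H_j$. Hence $\Delta H_0,\dots,\Delta H_{L-1}$ has at most one sign change, zeros being discarded. This also holds if $w_0=0$, because then $\ell_0=0$ and $\Delta H_1,\dots,\Delta H_{L-1}$ has no sign change.

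So $\Delta H$ has at most two sign changes. Taking first differences of a nonzero finitely supported sequence on $\mathbb Z$ increases the number of sign changes by at least one. Therefore $H$ has no sign change, and $H\ge0$ because $H_{L-1}>0$.\hfill$\Box$

\begin{lemma}\label{lem: compo}
If $F\in\cF_b$ and $G\in\cF_1$, then $G\circ(1-\sqrt F)\in\cF_b$.
\end{lemma}

\noindent\textbf{Proof:} By \cite{Williamson}, $F\in\cF_b$ if and only if $F(x)=\int(1-x/t)_+^2\,\pi(dt)$ for a probability measure $\pi$ on $(0,b]\cap\RR$. Put $\psi=\sqrt F$. This function is nonincreasing. It is also convex, being the $L^2(\pi)$ norm of a family of nonnegative convex functions of $x$.

As $\cF_b$ is closed under mixtures, it suffices to consider $G(x)=(1-x/t)_+^2$ with $t\in(0,1]$. The case $t=1$ gives $F$ itself, so let $a=1-t\in(0,1)$. Then $G(1-\psi)=t^{-2}(\psi-a)_+^2$. This is the survival function of the density $t^{-2}g$, where $g=f\,(1-a/\psi)_+$ and $f=-F'$.

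On the bounded interval $I=\{x>0:\psi(x)>a\}$, both $f$ and $\psi'=-f/(2\psi)$ are locally Lipschitz. Almost everywhere on $I$,
$$
g'=\Big(1-\frac a\psi\Big)f'-\frac{2a\psi'^2}\psi,\qquad f'=-2\psi'^2-2\psi\psi''.
$$
Differentiating the first identity in the sense of distributions and using the second, we find
$$
g''=\Big(1-\frac a\psi\Big)f''-\frac{6a\,\psi'\psi''}\psi\ge0\quad\text{on }I.
$$
So $g$ is convex on $I$. It is nonnegative, tends to zero at the right endpoint of $I$, and vanishes from there on. Hence it is convex on $(0,\infty)$. It also vanishes wherever $f$ does.\hfill$\Box$

\subsection{Proofs of the main results}

\noindent\textbf{Proof of Theorem \ref{theo: limit}:} For later use, we prove the upper bound for samples from pmf's $q_n\in\mathcal C$ with support $\{0,\dots,S\}$ and $nq_n(S)\to\infty$. Let $\bar v_{k,n}=v_k(q_n)/\|v_k(q_n)\|$. We assume that $q_n$, the vectors $\bar v_{k,n}$ and the ratios $\Delta q_n(k)/q_n(k-1)\in[0,1]$ all converge, which can always be achieved along a subsequence. Let $\bar v_k=\lim_n\bar v_{k,n}$, and let $J$ be the set of $k\in\{1,\dots,S\}$ for which the ratio tends to zero. Let $V_n$ and $V$ be the cones generated by $(\bar v_{k,n})_{k\in J}$ and $(\bar v_k)_{k\in J}$. If $q_n=p_0$ for all $n$, then $J=J(p_0)$ and $V_n=V=V(p_0)$.

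We have $q_n(k-1)\le\|v_k(q_n)\|^2\le6q_n(k-1)$. So the first nonzero coordinate of $\bar v_k$ has index $k-1$, and the $\bar v_k$ are linearly independent. Define
$$
Z_n(i)=\sqrt n\,\frac{p_n(i)-q_n(i)}{\sqrt{q_n(i)}}\quad(0\le i\le S),\qquad Z_n(S+1)=0.
$$
On $\{0,\dots,S\}$, its covariance is $I-\sqrt{q_n}\sqrt{q_n}^{\,T}$, and its summands have coordinates bounded by $(nq_n(S))^{-1/2}$. By Lindeberg's theorem, $Z_n$ has a centered Gaussian limit. For $k\in J$ we have $\bar v_k(S+1)=0$ and $\langle\bar v_{k,n},\sqrt{q_n}\rangle=\Delta q_n(k)/\|v_k(q_n)\|\to0$. Hence the projection of the limit onto the span of $V$ is standard Gaussian.

Let $h_n$ be the projection of $Z_n$ onto $K_n=\{h:\langle h,\bar v_{k,n}\rangle\ge0\text{ for }k\in J\}$. Then $h_n=O_P(1)$, and $h_n-Z_n=\Pi_{V_n}(-Z_n)$ by Moreau's decomposition. The projection onto a cone with linearly independent generators is jointly continuous in the point and the generators. Therefore
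\begin{equation}\label{eq: cv}
\|Z_n-h_n\|^2\stackrel{d}{\longrightarrow}\bar\chi^2(V).
\end{equation}

For a nonnegative summable sequence $q$, let
$$
\mathcal I(q)=\sum_{i\in\NN}\Big(p_n(i)\log\frac{p_n(i)}{q(i)}-p_n(i)+q(i)\Big).
$$
Each term is nonnegative, and normalizing $q$ to have sum one does not increase $\mathcal I(q)$. Take $q=q_n+\sqrt{q_n/n}\;h_n$ on $\{0,\dots,S\}$ and $q=0$ beyond. For $1\le k\le S$,
$$
\Delta q(k)=\Delta q_n(k)+n^{-1/2}\langle h_n,v_k(q_n)\rangle.
$$
This is nonnegative for $k\in J$. For $k\notin J$ it is positive with probability tending to one, because the second term is $o_P(q_n(k-1))$. Moreover, $q/q_n$ and $p_n/q_n$ tend to one in probability on $\{0,\dots,S\}$. Hence $q$ is nonnegative and convex on $\NN$ with probability tending to one. On that event, a Taylor expansion gives
\begin{equation}\label{eq: upper}
\Lambda_n\le2n\,\mathcal I(q)=\|Z_n-h_n\|^2+o_P(1).
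\end{equation}

For the lower bound, let $q_n=p_0$, and choose $\hat q\in\mathcal C$ with $2n\,\mathcal I(\hat q)\le\Lambda_n+1/n=O_P(1)$. The term of index $S+1$ in $\mathcal I$ shows that $\hat q(S+1)=O_P(1/n)$. Let $h=\sqrt n(\hat q-p_0)/\sqrt{p_0}$ on $\{0,\dots,S\}$ and $h(S+1)=0$. By Pinsker's inequality, $h=O_P(1)$. Convexity of $\hat q$ yields
$$
\langle h,v_k(p_0)\rangle\ge-\sqrt n\,\hat q(S+1),\qquad k\in J,
$$
so $h$ is within $o_P(1)$ of the fixed cone $K_n$. Dropping the terms $i>S$ in $\mathcal I(\hat q)$ and expanding the others, we get
$$
\Lambda_n\ge\|Z_n-h\|^2+o_P(1)\ge\|Z_n-h_n\|^2+o_P(1).
$$
With \eqref{eq: cv} and \eqref{eq: upper}, this proves the theorem.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{theo: main}:} Reverse the order of the coordinates and put $w_x=p(N-x)$ for $x=0,\dots,N$. Then $w$ is convex and $w_0=0<w_1$. The cone $V(p)$ is generated by the vectors $v_x$ of \eqref{eq: v} with $x$ in $J=\{1\le x\le N-1:\Delta w_x=0\}$. The generators of $V(\cT_{S+1})$ have a Gram matrix proportional to $\Gamma(0,1,\dots,N)$, so this cone is isometric to $\cD$ by Lemma \ref{lem: model}. Two families in $\RR^{S+2}$ with the same Gram matrix differ by an orthogonal transformation. It is therefore enough to find $\hat v_x\in\cD$, $x\in J$, with the same Gram matrix as the $v_x$, $x\in J$.

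We prove the following by induction over the points $m$ of $\{1,\dots,N\}\setminus J$, taken in increasing order. There are vectors $\hat v_x$, for $x\in J$ with $x<m$, and a vector $\rho$, all in $\cD$ and with zero coordinates beyond $m$, such that
\begin{equation}\label{eq: induction}
\langle\hat v_x,\hat v_{x'}\rangle=\langle v_x,v_{x'}\rangle,\qquad\|\rho\|\le1,\qquad\langle\rho,\hat v_x\rangle=\sqrt{w_m}\,\ind\{x=m-1\}.
\end{equation}
The case $m=N$ gives the required family.

For the first point $m$, we have $w_x=w_1x$ on $\{0,\dots,m\}$. We take $\hat v_x=\sqrt{w_1}\,\tau_x$ for $x<m$. We take $\rho$ from Lemma \ref{lem: link} if $m\ge2$, and $\rho=0$ if $m=1$.

Suppose that \eqref{eq: induction} holds at $m<N$, and let $m+L$ be the next point outside $J$. If $L=1$, there is no new generator, and since $m\notin J$ we can replace $\rho$ by $0$. Let $L\ge2$. Write $w_{m+j}=s(\theta+j)$ for $j=0,\dots,L$, with $s>0$. Convexity and $w_0=0$ give $w_m\le sm$, so $\theta\in[0,m]$. Let $u_1,\dots,u_{L-1}$ be given by Lemma \ref{lem: block} with $\varepsilon=\theta(1-\|\rho\|^2)$, and set
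$$
\hat v_{m+1}=\sqrt s\,u_1+\sqrt{w_m}\,\rho,\qquad\hat v_{m+j}=\sqrt s\,u_j\quad(2\le j\le L-1).
$$
These vectors belong to $\cD$. The $u_j$ are orthogonal to $\rho$ and to the earlier $\hat v_x$, as they use different coordinates. Since $s\varepsilon+w_m\|\rho\|^2=w_m$, the new vectors have Gram matrix $\Gamma(w_m,\dots,w_{m+L})$. Their only nonzero inner product with an earlier vector is $\langle\hat v_{m+1},\hat v_{m-1}\rangle=w_m$, which occurs if $m-1\in J$. This agrees with \eqref{eq: gram}.

Next, apply Lemma \ref{lem: link} to the vectors $\sqrt s\,u_j$, whose Gram matrix is $\Gamma(s\varepsilon,w_{m+1},\dots,w_{m+L})$. The resulting vector $\rho'$ is a nonnegative combination of the $u_j$. It thus belongs to $\cD$, and it is orthogonal to $\rho$ and to the earlier $\hat v_x$. So \eqref{eq: induction} holds at $m+L$ with $\rho'$ in place of $\rho$. This completes the induction and proves the inclusion.

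Put $V'=OV(p)$ and $V''=V(\cT_{S+1})$. By rotational invariance, $\bar\chi^2(V')$ has the law of $\bar\chi^2(V(p))$. For any closed convex cone $V$,
$$
\|\Pi_Vz\|=\sup\{\langle z,v\rangle:v\in V,\ \|v\|\le1\}.
$$
Hence $\|\Pi_{V'}z\|\le\|\Pi_{V''}z\|$ for all $z$, which gives the inequality between the tails. If $p\ne\cT_{S+1}$, then $\dim V'<S=\dim V''$, so there is $z\in V''\setminus V'$. It satisfies $\|\Pi_{V'}z\|<\|z\|=\|\Pi_{V''}z\|$. A multiple of $z$ therefore lies in the open set $\{\|\Pi_{V'}\cdot\|^2<t<\|\Pi_{V''}\cdot\|^2\}$. This set has positive Gaussian measure, so the inequality is strict.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{theo: test}:} For any cone $V$, the law of $\bar\chi^2(V)$ has no atom on $(0,\infty)$, as one sees by conditioning on $Z/\|Z\|$. Since $P(\bar\chi^2_S>0)\ge1/2>\alpha$, we have $t_\alpha(S)>0$ and $P(\bar\chi^2_S\ge t_\alpha(S))=\alpha$. Part (i) now follows from Theorems \ref{theo: limit} and \ref{theo: main}, because $P(S_n=S)\to1$.

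For (ii), it suffices to consider a subsequence along which $q_n\in\mathcal C_{S,n}$ has the convergence properties assumed in the proof of Theorem \ref{theo: limit}. We keep the notation of that proof. As $P_{q_n}(S_n\ne S)\le e^{-\lambda_n}$, \eqref{eq: cv} and \eqref{eq: upper} give
$$
\limsup_nP_{q_n}\big(\Lambda_n>t_\alpha(S_n)\big)\le P\big(\bar\chi^2(V)\ge t_\alpha(S)\big).
$$
We have $q_n(i)=\sum_{k=1}^{S+1}(k-i)_+\Delta q_n(k)$. Let $q_n'$ be obtained by deleting the terms $k\in J$ from this sum. It is convex, has support $\{0,\dots,S\}$ and has no knot in $J$. For $k\in J$ and $i<k$, we have $\Delta q_n(k)=o(q_n(k-1))=o(q_n(i))$. Hence $q_n'/q_n\to1$ on $\{0,\dots,S\}$, and $v_k(q_n')/\|v_k(q_n')\|\to\bar v_k$. Theorem \ref{theo: main}, applied to $q_n'$ after normalization, provides orthogonal maps $O_n$ with $O_nv_k(q_n')\in V(\cT_{S+1})$ for $k\in J$. Any limit point $O$ of $(O_n)$ satisfies $OV\subset V(\cT_{S+1})$. The right-hand side above is thus at most $\alpha$.

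For (iii), choose $k$ with $\Delta p_0(k)<0$. Every $q\in\mathcal C$ satisfies $\sum_i|p_n(i)-q(i)|\ge-\Delta p_n(k)/2$. By Pinsker's inequality, $\liminf_n\Lambda_n/n>0$ almost surely. On the other hand, $t_\alpha(S_n)\le S_n/\alpha$ by Markov's inequality, and $S_n/n\to0$ almost surely since the mean is finite.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{theo: density}:} The $F(Y_i)$ are i.i.d. uniform on $(0,1)$, so $P(Y_i^*>x)=(1-x)^2$ on $[0,1]$. Let $G\in\cF_1$. By Lemma \ref{lem: compo}, $\widetilde G=G\circ(1-\sqrt F)$ belongs to $\cF_b$, and $\widetilde G(Y_i)=G(Y_i^*)$ for all $i$. Hence
$$
D_b(Y_1,\dots,Y_n)\le\Psi_n\big(G(Y_1^*),\dots,G(Y_n^*)\big),
$$
and we take the infimum over $G$. If $F(x)=(1-x/b)_+^2$, then $Y_i^*=Y_i/b$. Equality follows because $G\mapsto G(\cdot/b)$ maps $\cF_1$ onto $\cF_b$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{theo: exact}:} The density of $X_1+U_1-U_1'$ is $\sum_ip_0(i)(1-|y-i|)_+$. On $(0,\infty)$, this is the linear interpolation of $p_0$, and it has mass $c=1-p_0(0)/2$ there. Given $M$, the $Y_i$ are i.i.d. with density equal to this interpolation divided by $c$. Let $F$ be their survival function. If $p_0$ is convex and vanishes beyond $\bar S$, then $F\in\cF_{\bar S+1}$. If $p_0=\cT_{\bar S+1}$, then $F(x)=(1-x/(\bar S+1))_+^2$. Since $\phi_M$ is nondecreasing, the first two assertions follow from Theorem \ref{theo: density} applied conditionally on $M$.

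For the last assertion, suppose that $\Delta p_0(k)<0$, and consider the third difference
$$
\delta G=G(k+1)-3G(k+1/3)+3G(k-1/3)-G(k-1).
$$
We have $\delta G\le0$ for $G\in\cF_\infty$, because $-G'$ is convex. On $[k-1,k+1]$, $F(x)$ is the sum of a quadratic polynomial and $-\Delta p_0(k)(x-k)_+^2/(2c)$. Hence $\delta F=|\Delta p_0(k)|/(3c)$, and $\|F-G\|_\infty\ge|\Delta p_0(k)|/24$ for all $G\in\cF_\infty$. With $\mathbb F_M$ the empirical survival function of the $Y_i$, it follows that
$$
D_{\bar S+1}(Y_1,\dots,Y_M)\ge\frac{|\Delta p_0(k)|}{24}-\|\mathbb F_M-F\|_\infty.
$$
We now use the inequality $P(\|\mathbb F_M-F\|_\infty>u\mid M)\le2e^{-2Mu^2}$ of \cite{Massart} twice. Applied to a triangular sample, it gives $d_{\alpha,M}\le\sqrt{\log(2/\alpha)/(2M)}$. Applied to the $Y_i$, it gives $\|\mathbb F_M-F\|_\infty\le\sqrt{\log(2/\beta)/(2M)}$ with conditional probability at least $1-\beta$. On that event, the assumed bound on $\Delta p_0(k)$ makes the statistic exceed $d_{\alpha,M}$.\hfill$\Box$

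\begin{thebibliography}{99}

\bibitem[Balabdaoui and Di~Noia(2024)]{BD}
Balabdaoui, F. and Di Noia, A. (2024). Asymptotic theory for nonparametric testing of $k$-monotonicity in discrete distributions. arXiv:2407.01751.

\bibitem[Balabdaoui et~al.(2017)]{BDK}
Balabdaoui, F., Durot, C. and Koladjo, F. (2017). Testing convexity of a discrete distribution. arXiv:1701.04367.

\bibitem[Beare(2021)]{Beare}
Beare, B. K. (2021). Least favorability of the uniform distribution for tests of the concavity of a distribution function. \emph{Stat} \textbf{10}, e376.

\bibitem[Carolan and Tebbs(2005)]{CT}
Carolan, C. A. and Tebbs, J. M. (2005). Nonparametric tests for and against likelihood ratio ordering in the two-sample problem. \emph{Biometrika} \textbf{92}, 159--171.

\bibitem[Chernoff(1954)]{Chernoff}
Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} \textbf{25}, 573--578.

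\bibitem[Durot et~al.(2013)]{DHKR13}
Durot, C., Huet, S., Koladjo, F. and Robin, S. (2013). Least-squares estimation of a convex discrete distribution. \emph{Comput. Statist. Data Anal.} \textbf{67}, 282--298.

\bibitem[Durot et~al.(2015)]{DHKR15}
Durot, C., Huet, S., Koladjo, F. and Robin, S. (2015). Nonparametric species richness estimation under convexity constraint. \emph{Environmetrics} \textbf{26}, 502--513.

\bibitem[Giguelay and Huet(2018)]{GH}
Giguelay, J. and Huet, S. (2018). Testing $k$-monotonicity of a discrete distribution. Application to the estimation of the number of classes in a population. \emph{Comput. Statist. Data Anal.} \textbf{127}, 96--115.

\bibitem[Kulikov and Lopuha\"a(2008)]{KL}
Kulikov, V. N. and Lopuha\"a, H. P. (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. \emph{J. Theoret. Probab.} \textbf{21}, 356--377.

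\bibitem[Massart(1990)]{Massart}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} \textbf{18}, 1269--1283.

\bibitem[Robertson(1978)]{Robertson}
Robertson, T. (1978). Testing for and against an order restriction on multinomial parameters. \emph{J. Amer. Statist. Assoc.} \textbf{73}, 197--202.

\bibitem[Shapiro(1988)]{Shapiro}
Shapiro, A. (1988). Towards a unified theory of inequality constrained testing in multivariate analysis. \emph{Internat. Statist. Rev.} \textbf{56}, 49--62.

\bibitem[Tenga and Santner(1984)]{TS}
Tenga, R. and Santner, T. J. (1984). Testing goodness of fit to the increasing failure rate family. \emph{Naval Res. Logist. Quart.} \textbf{31}, 617--630.

\bibitem[Williamson(1956)]{Williamson}
Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. \emph{Duke Math. J.} \textbf{23}, 189--207.

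\bibitem[Wolak(1991)]{Wolak}
Wolak, F. A. (1991). The local nature of hypothesis tests involving inequality constraints in nonlinear models. \emph{Econometrica} \textbf{59}, 981--995.

\end{thebibliography}

\end{document}
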